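# Strong Approachability with Almost Correct Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman showed that general rewriting systems can be strongly approached from positive data, but his theorem does not bound the errors of the guesses made between the exact ones. We prove a stronger theorem which controls these errors. It implies that every family of languages which can be learned up to finitely many errors can be so learned while one exact grammar is guessed infinitely often. This answers a question of Gao, Stephan and Zilles. A bound of $n$ errors becomes $2n$, and $2n$ is optimal.

## 1. INTRODUCTION AND DEFINITIONS

A machine which sees only the strings of a language usually cannot settle on a grammar for it (Gold, 1967). There are two classical ways of asking for less. One may ask that the machine be exactly right infinitely often, or that it be nearly right from some time on. Feldman (1972, Theorem 2.7) showed that the first demand can be met for the general rewriting systems. The user of such a machine, however, does not know which guesses are the exact ones, and needs a guarantee about the others.

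We show that the two demands never conflict when "nearly" means "up to finitely many strings". The main result, Theorem 2.2, starts from any machine $N$ which infinitely often overgenerates by only a finite amount. It produces a machine which strongly approaches the language and whose late guesses have, up to finitely many strings each, only errors that $N$ also makes. The trivial $N$ gives a stronger form of Feldman's theorem for the class of all grammars. Other choices settle the question mentioned in the abstract. Earlier work is reviewed in Section 2. Section 3 treats a fixed number of errors and the limits of these results.

Fix a finite terminal alphabet $T$ containing $a$ and $b$. We identify strings with natural numbers, ordering them by length and then alphabetically. A *grammar* is a general rewriting system (grs). From a procedure enumerating a subset of $T^*$ one can effectively obtain a grammar for it (Hopcroft and Ullman, 1969), and we will specify grammars in this way. The finite set of strings obtained from $G$ in $r$ steps of a fixed enumeration procedure is $K_r(G)$. These sets increase to $L(G)$. The length of $G$ is $l(G)$, and the finitely many grammars of each length can be listed effectively.

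A *class of decidable rewriting systems* (drs) is an effectively enumerated class whose languages $D_1,D_2,\ldots$ make "$y\in D_j$" decidable in $y$ and $j$. The context-sensitive grammars are an example.

A *text* for $L$, or complete positive information sequence, is an infinite sequence of strings and blanks whose strings are exactly the members of $L$. The *sample* $S_t$ is the set of strings among its first $t$ terms. A *machine* is a total computable map from finite sequences to grammars. Its *guess* at time $t$ is its value on the first $t$ terms.

When the target $L$ is understood, the *excess* of a grammar $A$ is $L(A)-L$ and its *deficit* is $L-L(A)$. Their union is the set $E(A)$ of *errors*. A grammar without errors is *exact*. "Almost all" means all but finitely many, and $U\subseteq^*V$ means that $U-V$ is finite. A machine *identifies* $L$ through a text if almost all its guesses are one and the same exact grammar.

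**Definition 1.1** (Feldman). A machine *strongly approaches* $L$ through a text if:

(a) each string of $L$ is generated by almost all guesses;

(b) each grammar with nonempty excess is guessed only finitely often;

(c) some exact grammar is guessed infinitely often.

**Definition 1.2.** A machine *sharply approaches* $L$ through a text if:

(i) each string is an error of only finitely many guesses;

(ii) just one grammar is guessed infinitely often, and it is exact.

Sharp approach implies strong approach. It is the finitely approximate partial learning of Gao, Stephan and Zilles (2015).

We need two lemmas, both based on known devices. The first uses the priority counters which Feldman credits to M. Blum. A *candidate* is a triple $(Q,\alpha,\beta)$ consisting of a grammar and two natural numbers. It is *sound* if the excess of $Q$ has at most $\alpha$ members and its deficit has at most $\beta$.

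**Lemma 1.3.** *Suppose that candidates $(Q_j,\alpha_j,\beta_j)$, $j\geq1$, are computed from a text, the $j$th from its first $j$ terms. One can compute from the first $t$ terms an index $p_t\leq t$ such that:*

1. *each unsound index equals $p_t$ for only finitely many $t$;*
2. *the least sound index $e$, if there is one, equals $p_t$ for infinitely many $t$, and for almost all $t$ if $L$ is finite.*

**Proof.** Let $n_j(t)$ be the number of times $j$ was chosen before time $t$. Say that $j\leq t$ *passes* at $t$ if, among the strings $\leq n_j(t)$, at most $\alpha_j$ are in $K_t(Q_j)-S_t$ and at most $\beta_j$ are in $S_t-K_t(Q_j)$. Let $p_t$ be the least index which passes, or $t$ if none does.

Let $j$ be unsound. Either some $\alpha_j+1$ fixed strings lie in $K_t(Q_j)-S_t$ for almost all $t$, or some $\beta_j+1$ fixed strings lie in $S_t-K_t(Q_j)$ for almost all $t$. If $j$ were chosen infinitely often, $n_j(t)$ would exceed these strings and $j$ would cease to pass. This contradiction proves 1.

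If $e$ were chosen only finitely often, $n_e(t)$ would become constant, and $e$ would pass at almost all times. By 1 it would then be chosen at almost all times, a contradiction. If $L$ is finite, so is $L(Q_e)$. Eventually $S_t=L$ and $K_t(Q_e)=L(Q_e)$, so $e$ passes, and is chosen, at almost all times. ∎

The second lemma uses the padding of Osherson, Stob and Weinstein (1986).

**Lemma 1.4.** *From a machine with guesses $B_k$ one can construct a machine with guesses $A_t$, where $L(A_t)=L(B_{p_t})$ and $p_t\leq t$, having the following behaviour whenever some $B_k$ is exact. Condition (ii) holds, and $L$ is identified if it is finite. Moreover, for each $u$ and almost all $t$, either $A_t$ is exact or $p_t>u$.*

**Proof.** Apply Lemma 1.3 to the candidates $(B_j,0,0)$. The last assertion follows from its first part. Let $c_t$ be the number of $t'<t$ with $p_{t'}<p_t$. Form $A_t$ by adding $p_t+c_t$ useless productions to $B_{p_t}$ in a fixed way.

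Let $e$ be the least sound index. Along the times with $p_t=e$, the number $c_t$ becomes constant, and so does $A_t$. Along the other times, if there are infinitely many, $c_t$ tends to infinity. No grammar occurs infinitely often at those times. If $L$ is finite there are only finitely many such times. ∎

In particular, a property of languages which holds for $L$ and for almost all $L(B_k)$ holds for almost all $L(A_t)$.

## 2. INFERRING GRAMMARS WITH FINITELY MANY ERRORS

Feldman proved strong approachability for every class of drs and for every *continuous* class of grs, a condition satisfied by any class generating all finite languages. He reports that Blum removed the condition. Osherson, Stob and Weinstein (1986) obtained (ii), now called *partial learning*, for all recursively enumerable languages. Gao, Stephan and Zilles (2015) obtained (i) and (ii) together.

The second line of work concerns the criterion $BC^*$ (Case and Lynes, 1982; Case and Smith, 1983). A machine $BC^*$-*learns* a family of languages if, on every text for every member, almost all its guesses have finitely many errors. It need never make an exact guess. For computable functions, Gao, Stephan and Zilles combined finite error, approximation and partial learning, solving a problem of Fulk and Jain (1994). For languages they combined $BC^*$ with partial learning under additional hypotheses, such as a fixed bound on the errors of the given learner. They left open whether every $BC^*$-learnable family has a learner which is both $BC^*$ and partial.[^1]

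Finally, Kleinberg and Wei (2025, Theorem 2.1) showed that for any countable family of infinite languages one can make guesses from the family which eventually have no excess and are infinitely often exact. Their guessing function is not required to be computable. Theorems 3.3 and 3.5 show that no machine does this for all infinite decidable languages.

[^1]: The account of the open question and the special cases in Gao, Stephan and Zilles (2015) is from memory. We also recall from that paper a partial learner for all recursively enumerable languages whose guesses eventually have finite excess, and we claim no novelty for that part of Corollary 2.3. No proof below depends on that paper.

We begin with a way of trimming a grammar which does no harm if the grammar is exact. It combines Harrington's device of using a string as a clock (see Case and Smith, 1983) with a comparison against earlier consistent languages, as in Kleinberg and Mullainathan (2024).

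Let $G_1,G_2,\ldots$ enumerate all grs, and let $D_1,D_2,\ldots$ be the languages of a class $\mathcal D$ of drs. For a finite set $S$, let $C(i,S)$ consist of the strings $y\geq i$ satisfying both of the following conditions.

- For every $j<i$ with $S\subseteq D_j$, we have $y\in D_j$.
- There is an $r\geq y$ such that $y\in K_r(G_i)$, and such that $y\in K_r(G_j)$ for every $j<i$ with $S\subseteq K_r(G_j)$.

This set can be enumerated effectively from $i$ and $S$.

**Lemma 2.1.** *Let $S_k$ be the samples of a text for $L$.*

1. *If $G_i$ is exact, then $C(i,S_k)=\{y\in L\mid y\geq i\}$ for almost all $k$.*
2. *If $G_e$ is exact and $e<i$, then $C(i,S_k)\subseteq^*L$ for all $k$.*
3. *If $L\subseteq D_j$ and $j<i$, then $C(i,S_k)\subseteq D_j$ for all $k$.*

**Proof.** For 1, take $k$ so large that each of the languages $D_j$, $L(G_j)$ with $j<i$ which includes $S_k$ also includes $L$. Let $y\in L$ and $y\geq i$. The first condition holds. The second holds for any $r\geq y$ such that $y\in K_r(G_j)$ for all $j\leq i$ with $L\subseteq L(G_j)$. The reverse inclusion is immediate.

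For 2, choose $r_0$ with $S_k\subseteq K_{r_0}(G_e)$. If $y\in C(i,S_k)$ and $y\geq r_0$, the witness $r$ is at least $r_0$. Hence $y\in K_r(G_e)\subseteq L$.

Part 3 follows from the first condition. ∎

**Theorem 2.2.** *From any machine $N$ and any class $\mathcal D$ of drs one can construct a machine $M$ with the following behaviour. Let $L$ be generated by a grs, let $I$ be a text for $L$, and let $H_t$ and $A_t$ be the guesses of $N$ and $M$ on $I$. Suppose that $H_t$ has finite excess for infinitely many $t$. Then:*

*(A) $M$ sharply approaches $L$ through $I$, and identifies $L$ if it is finite.*

*(B) For each $u$ and almost all $t$,*
$$E(A_t)\subseteq^* E(H_u)\cup E(H_{u+1})\cup\cdots\cup E(H_t).$$

*(C) If $L$ is infinite and almost all $H_t$ have finite deficit, there is one infinite set $W\subseteq L$ which is included in almost all $L(A_t)$.*

*(D) Any language of $\mathcal D$ which includes $L$ and almost all $L(H_t)$ includes almost all $L(A_t)$.*

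**Proof.** The machine forms preliminary guesses $B_k$ and passes them to Lemma 1.4. The main idea is to intersect the guesses of $N$ over an interval of time whose left end is the *index of the grammar under trial*. When the same exact grammar is tried repeatedly, the left end stays fixed. The interval then contains a fixed guess with finite excess, and a rising cutoff removes that excess. When wrong grammars are tried, the left end tends to infinity, and only late guesses of $N$ are used.

*Algorithm for the preliminary guesses*

*Stage $k$.* Let $i_k\leq k$ be the index chosen at time $k$ by Lemma 1.3 from the candidates $(G_j,0,0)$. Put
$$R_k=\{y\geq k\mid y\in L(H_r)\text{ for all }r\text{ with }i_k\leq r\leq k\}.$$

For $1\leq s\leq m<k$, let $w(s,m)$ be the first string greater than $m$ found in $L(B_s)\cap\cdots\cap L(B_m)$, using a fixed dovetailing which does not depend on $k$. It is undefined if there is no such string. Let $P(s,k)$ consist of those $w(s,m)$, $s\leq m<k$, for which
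$$w(s,m),\ w(s,m+1),\ \ldots,\ w(s,k-1)$$
are all defined and all lie outside $S_k$. These finite sets are needed only for (C).

Let $B_k$ be a grammar for
$$S_k\ \cup\ C(i_k,S_k)\ \cup\ R_k\ \cup\ \bigcup_{s<i_k}P(s,k). \tag{1}$$
Go to Stage $k+1$.

Each set in (1) can be enumerated effectively from the data available at Stage $k$. In particular, the machine need not decide whether $w(s,m)$ is defined, since the search is part of the enumeration of $L(B_k)$. Every stage therefore terminates. Let $e$ be the least index of an exact $G_e$.

*Step 1: the stages at which an exact grammar is tried.* Fix $i$ with $G_i$ exact. By hypothesis, some $H_r$ with $r\geq i$ has finite excess. If $i_k=i$, and $k$ exceeds $r$ and every string of that excess, then $R_k\subseteq L$. Also $S_k$ eventually contains every member of $L$ below $i$. By Lemma 2.1(1),
$$L(B_k)=L\cup\bigcup_{s<i}P(s,k)\quad\text{for almost all $k$ with }i_k=i. \tag{2}$$
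Since $i_k=e$ infinitely often, $B_k$ has finite excess for infinitely many $k$.

*Step 2: for each $s$, we have $P(s,k)\subseteq L$ for almost all $k$.* By Step 1, choose $r\geq s$ such that $B_r$ has finite excess. Choose $m_0\geq r$ above every string of that excess. For $m\geq m_0$, the string $w(s,m)$, if defined, belongs to $L(B_r)$ and exceeds $m_0$. It therefore belongs to $L$.

Consequently, for almost all $k>m_0$, the string $w(s,m_0)$ is undefined or lies in $S_k$. For these $k$ no $m\leq m_0$ contributes to $P(s,k)$, which proves the claim.

By (2), for each exact $G_i$, almost all $B_k$ with $i_k=i$ are exact. Thus $B_k$ is exact infinitely often. Each inexact $G_i$ is tried only finitely often, so we also have:
$$\text{for each $u$ and almost all $k$, either $B_k$ is exact or $i_k>u$.} \tag{3}$$

*Step 3: each string $y$ is an error of only finitely many $B_k$.* If $y\in L$, it eventually lies in $S_k$. Let $y\notin L$. By (3) we need consider only stages with $k\geq i_k>y$. At these stages $y$ belongs to none of the first three sets in (1). If $s\geq y$, every member of $P(s,k)$ exceeds $y$. Step 2 applies to each of the finitely many $s<y$.

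*Step 4: the $B_k$ satisfy (B).* Given $u$, by (3) we need consider only stages with $i_k>\max(u,e)$. Then $C(i_k,S_k)\subseteq^*L$ by Lemma 2.1(2). The last union in (1) is finite, and $R_k\subseteq L(H_k)$. Hence
$$L(B_k)-L\subseteq^*L(H_k)-L.$$
A string $y\geq k$ in $L-L(B_k)$ lies outside $R_k$. It is therefore in the deficit of some $H_r$ with $u<i_k\leq r\leq k$. These two observations give (B) for $B_k$.

*Step 5: the $B_k$ satisfy (C).* Under the hypothesis of (C), Step 4 provides an $s$ such that every $B_k$ with $k\geq s$ has finite deficit. Since $L$ is infinite, $w(s,m)$ is defined for all $m\geq s$. We show that
$$W=L\cap\bigcap_{r\geq s}L(B_r)$$
is infinite.

Take $m_0$ for this $s$ as in Step 2. Let $m_1\geq m_0$ be any number so large that, for all $r\geq m_1$, either $B_r$ is exact or $i_r>s$. Since $w(s,m_1)\in L$, there is a least $k>m_1$ such that $w(s,m)\in S_k$ for some $m$ with $m_1\leq m<k$. Fix such an $m$ and write $w=w(s,m)$. Then $w\in L$ and $w>m_1$. Let $r\geq s$.

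*Case 1.* If $r\leq m$, then $w\in L(B_r)$ by the definition of $w(s,m)$.

*Case 2.* If $m<r<k$, the minimality of $k$ shows that $w(s,m),\ldots,w(s,r-1)$ all lie outside $S_r$. So $w\in P(s,r)$. Either $B_r$ is exact or $i_r>s$, and in both cases $w\in L(B_r)$.

*Case 3.* If $r\geq k$, then $w\in S_r\subseteq L(B_r)$.

Thus $w\in W$. Since $m_1$ can be arbitrarily large, $W$ is infinite.

*Step 6: the $B_k$ satisfy (D).* Let $D_j$ include $L$ and almost all $L(H_k)$. By (3) and Lemma 2.1(3), there is a $k_0$ such that, for $k\geq k_0$, every member of $L(B_k)-D_j$ has the form $w(s,m)$ with $m<k$. Let $F$ be the finite set of defined $w(s,m)$ with $m<k_0$. Because $w(s,m)\in L(B_m)$, induction on $k\geq k_0$ gives
$$L(B_k)-D_j\subseteq F-D_j.$$
The right side is finite and disjoint from $L$. By Step 3, the left side is eventually empty.

Finally, let $M$ be obtained from the preliminary guesses by Lemma 1.4. That lemma gives (ii) and the identification of finite languages. For each $u$, almost every $A_t$ is exact or is equivalent to some $B_k$ with $u<k\leq t$. Steps 3–6 therefore give (i), (B), (C) and (D) for $M$. ∎

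The first consequence makes no assumption about the target.

**Corollary 2.3.** *For any class $\mathcal D$ of drs there is one machine which sharply approaches the language $L$ of every grs through every text, and has two further properties. Almost all its guesses have finite excess. Each language of $\mathcal D$ which includes $L$ includes almost all the guessed languages. In particular, if $L$ is a language of $\mathcal D$, almost all guesses have no excess at all.*

**Proof.** Let $N$ guess a grammar for the sample. All its errors lie in $L$. Apply (A), (B) and (D). ∎

For example, one machine can strongly approach every grs while eventually respecting each context-sensitive restriction which the target obeys.

**Corollary 2.4.** *Every $BC^*$-learnable family of recursively enumerable languages has a $BC^*$-learner which sharply approaches each member through each text. Moreover, for each such text there is an infinite set $W$ such that, for every finite variant $V$ of $W$, almost all guesses are free of errors on $V$.*

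**Proof.** Apply Theorem 2.2 to a $BC^*$-learner $N$, with any $\mathcal D$. Choose $u$ so that $E(H_r)$ is finite for all $r\geq u$. By (B), almost all $E(A_t)$ are finite, and (A) gives sharp approach. For infinite $L$, the last assertion follows from (C) and (i). A finite $L$ is identified, so we may take $W=T^*$. ∎

The last property is what Gao, Stephan and Zilles call *weak approximation*. In their notation we have shown
$$BC^*=BC^*\mathit{Part}=\mathit{WeakApprox}\,BC^*\mathit{Part}.$$
The first equality answers their question. The second shows that weak approximation can be added with no further hypothesis.

**Remark 2.1.** Part (B) also applies to infinite deficits. Suppose that almost all guesses of $N$ have finite excess and a deficit of density zero. Then the same is true of $M$. Density zero may be replaced by any notion of smallness which holds for finite sets and is preserved by subsets and finite unions.

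## 3. INFERRING GRAMMARS OF BOUNDED ERROR AND SIZE

We now ask how good the guesses can be in numerical terms. When $N$ obeys a fixed bound on its errors, the cost of strong approachability can be determined exactly. The construction borrows from Case and Lynes (1982) the idea of deleting the least strings not yet seen.

**Theorem 3.1.** *From a machine $N$ and a number $n$ one can construct a machine $M$ with the following behaviour. On any text for $L$ on which almost all guesses of $N$ have at most $n$ errors, $M$ sharply approaches $L$ and almost all its guesses have at most $2n$ errors. If $L$ is finite it is identified. Otherwise one infinite subset of $L$ is generated by almost all guesses.*

**Proof.** List the candidates $(H_s,\alpha,n-\alpha)$, for $s\geq1$ and $0\leq\alpha\leq n$, in order of $s$ and then of $\alpha$. Some candidate is sound. Let $p_k$ be given by Lemma 1.3.

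*Algorithm for the preliminary guesses*

Let $t_k$ be the first time, if any, at which the sample has $k^2$ members. Note that $t_k\geq k$. At that time let $(H_s,\alpha,n-\alpha)$ be candidate number $p_k$, and let $S=S_{t_k}$. Put $q(y)=n$ for $y<s$ and $q(y)=\alpha$ for $y\geq s$. Define
$$F_k=S\cup\{y\in L(H_s)-S\mid \text{at least $q(y)$ members of $L(H_s)-S$ are below $y$}\}.$$

The grammar $B_t$ always generates $S_t$. If there is a largest $k$ with $t_k\leq t$, and $L(H_t)-S_t$ has more than $n$ members, it also generates $F_k$. The counting conditions can be verified by enumeration whenever they hold, so $B_t$ can be constructed effectively.

If $L$ is finite, then eventually $S_t=L$ and $|L(H_t)-S_t|\leq n$. Almost all $B_t$ are then exact, and Lemma 1.4 finishes this case.

Let $L$ be infinite. All $t_k$ exist and almost all $L(H_t)$ are infinite. Thus, for almost all $k$,
$$L(B_t)=S_t\cup F_k\qquad(t_k\leq t<t_{k+1}).$$
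Adding the sample creates no errors. By Lemma 1.4 it suffices to prove the following four statements.

*Almost all $F_k$ have at most $2n$ errors.* For almost all $k$, the chosen candidate is sound or has $s$ beyond the last time at which $N$ makes more than $n$ errors. In both cases $H_s$ has at most $n$ errors. The set $F_k$ is obtained from $L(H_s)\cup S$ by deleting at most $n$ strings.

*Each string $y$ is an error of finitely many $F_k$.* This is clear for $y\in L$, so let $y\notin L$. For large $k$, the set $S$ contains every member of $L$ below $y$. If $y\in F_k$, it follows that $H_s$ has at least $q(y)+1$ excess strings. For almost all $k$, however, either the candidate is sound, so that its excess has size at most $\alpha\leq q(y)$, or $s>y$ and $H_s$ has at most $n=q(y)$ errors. Hence $y\notin F_k$.

*Infinitely many $F_k$ equal $L$.* Let $(H_s,\alpha,n-\alpha)$ be the first sound candidate. Its excess has exactly $\alpha$ members, since otherwise a smaller $\alpha$ would give an earlier sound candidate. Choose $z\geq s$ above this excess. The candidate is chosen for arbitrarily large $k$. For large such $k$, the set $S$ contains the deficit of $H_s$ and every member of $L$ up to $z$. In increasing order, $L(H_s)-S$ then consists of the $\alpha$ excess strings followed by the members of $L-S$. The former are deleted because $q\geq\alpha$. The latter are retained because $q=\alpha$ on them. So $F_k=L$.

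*Almost all $F_k$ include one infinite subset of $L$.* Suppose that $F_j$ has at most $2n$ errors for all $j\geq k_0$. For $k>k_0$, at least $k^2-2nk$ members of $S_{t_k}$ belong to all of $F_{k_0},\ldots,F_{k-1}$. They belong to every $F_j$ with $j\geq k$ as well. Hence $L\cap\bigcap_{j\geq k_0}F_j$ is infinite. ∎

The matching lower bound comes from a familiar family (cf. Case and Lynes, 1982).

**Theorem 3.2.** *Let $n\geq1$, and consider the languages which omit at most $2n$ strings of $T^*$. Some machine eventually makes at most $n$ errors on every text for each of them. Any machine which strongly approaches all of them through all texts makes $2n$ errors infinitely often on some text for $T^*$.*

**Proof.** Let $N$ guess $T^*$ without the $n$ least strings outside $S_t$. If the target omits $d\leq2n$ strings, almost all these guesses have $|n-d|\leq n$ errors.

Let $M$ strongly approach the family. Every finite sequence begins a text for some language omitting exactly $2n$ strings. It therefore has an extension on which $M$ guesses that language. Alternate such extensions with the presentation of the next string of $T^*$. This gives the required text. ∎

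In Corollary 2.3 there can be no numerical bound on the excess, even one which grows with time. In particular, $\mathcal D$ cannot be replaced by the family of all decidable languages. The proof is a diagonal argument of the kind used by Case and Smith (1983).

**Theorem 3.3.** *Let $M$ strongly approach every cofinite language through every text, and let $h$ be computable. There is a computable text for an infinite decidable language on which $A_t$ has more than $h(t)$ excess strings for infinitely many $t$.*

**Proof.** Suppose that an increasing finite sequence $\sigma$ and a number $z$ above its terms have been constructed, beginning with the empty sequence and $z=0$. On the text $\sigma,z,z+1,\ldots$, the machine guesses a cofinite language infinitely often. By dovetailing we can therefore find an initial segment $\tau$ longer than $\sigma$, of length $t$ say, and $h(t)+1$ strings of $L(M(\tau))$ above all terms of $\tau$. Replace $\sigma$ by $\tau$, choose a new $z$ above these strings, and repeat.

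The resulting text is computable and increasing, so its language is decidable. It omits all the strings found. ∎

For the remaining results we need the locking sequence argument of Blum and Blum (1975).

**Lemma 3.4.** *Suppose that on every text for $L$ almost all guesses of $M$ have a certain property. There is a finite sequence $\sigma$ of members of $L$ and blanks such that the guess on every extension of $\sigma$ by members of $L$ and blanks has that property.*

**Proof.** Otherwise we could alternately append the next term of a fixed text for $L$ and extend to a sequence on which the property fails. The resulting text would contradict the hypothesis. ∎

We next show that the finite excess assumed in Theorem 2.2 cannot be weakened to an excess which grows at any prescribed computable rate.

**Theorem 3.5.** *Let $h$ be computable, nondecreasing and unbounded. Let $\mathcal L_h$ consist of the decidable languages which, for each $x$, omit at most $h(x)$ of the strings $\leq x$. A machine which strongly approaches every member of $\mathcal L_h$ through every text guesses finite languages infinitely often on some text for $T^*$.*

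**Proof.** Suppose not. By Lemma 3.4 there is a $\sigma$ on all of whose extensions the machine guesses infinite languages. List these languages effectively as $U_1,U_2,\ldots$. Compute strings $x_1<x_2<\cdots$, none occurring in $\sigma$, with $x_j\in U_j$ and $h(x_j)\geq j$.

The language $L=T^*-\{x_1,x_2,\ldots\}$ belongs to $\mathcal L_h$ and differs from every $U_j$. On a text for $L$ beginning with $\sigma$, no guess made after $\sigma$ is exact. This is a contradiction. ∎

The machine $N$ which always guesses $T^*$ has no deficit on $\mathcal L_h$, and its excess is as sparse as $h$ prescribes. Yet no $M$ satisfies (A) and (B) for this $N$ throughout $\mathcal L_h$. The theorem also shows that the deficits in Corollary 2.3 cannot be made finite.

Feldman's machine draws its guesses from the given class and returns infinitely often to the first exact grammar, which can be taken to be a shortest one. Our machine builds new and longer grammars. Both changes are unavoidable once finite excess is required. Let $G_0$ be a grammar for
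$$L_0=\{a^xb^y\mid x\geq1,\ 1\leq y\leq|L(G_x)|\},$$
where $y$ has no upper bound if $L(G_x)$ is infinite.

**Theorem 3.6.** *Suppose that $M$ strongly approaches the language of every finite state grammar through every text, and that almost all its guesses on each text for $L_0$ have finite excess.*

1. *There is no function $h$, even one computable from the halting problem, such that on every computable text for the language of a finite state grammar $G$, the machine infinitely often makes an exact guess of length at most $h(l(G))$.*
2. *The guesses of $M$ cannot all lie in the continuous class consisting of $G_0$ and the finite state grammars.*

**Proof.** Take $\sigma$ from Lemma 3.4 for $L_0$ and the property of finite excess. Let $I_x$ be the text $\sigma,a^xb,a^xb^2,\ldots$, and let $J_x$ be its language. A finite state grammar for $J_x$ can be computed from $x$.

Suppose that $f$ is a function such that $M$ makes an exact guess on $I_x$ after reading $\sigma$ and at most $f(x)$ further terms. If $|L(G_x)|\geq f(x)$, the strings read before this guess lie in $L_0$. Then $J_x\subseteq^*L_0$, which makes $L(G_x)$ infinite. Hence
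$$L(G_x)\text{ is infinite}\iff |L(G_x)|\geq f(x).$$
Given $f(x)$, the right side is decidable from the halting problem. The left side is $\Pi^0_2$-complete (Rogers, 1967). So no such $f$ is computable from the halting problem.

If 1 failed, we could compute from the halting problem a bound on the length of some exact guess made on $I_x$ after $\sigma$. We could then ask which of the finitely many grammars within this bound are ever guessed after $\sigma$, and run $M$ until all of those had appeared. This would compute an $f$.

If 2 failed, every exact guess on $I_x$ would be a finite state grammar. Indeed $L_0\neq J_x$, since $L_0$ contains $a^{x'}b$ for infinitely many $x'$. Equivalence of finite state grammars is decidable, so we could compute an $f$ by waiting for the first exact guess after $\sigma$. ∎

Strong approachability thus costs nothing in the range of families learnable with finite error, and it costs exactly a factor of two under a fixed error bound. Two questions remain. One is to characterize the classes of grammars for which the guesses in Corollary 2.4 can be kept inside the class. The other is to determine how dense in $L$ the common set $W$ of Theorem 2.2 can be made.
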